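\documentclass[a4paper,UKenglish]{lipics-v2021}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\vars}{\mathit{vars}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\gen}{\mathit{gen}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\Sel}{\textnormal{\textsc{Select}}}

\nolinenumbers

\title{A Short Proof of the $k$-swap Bound for Anti-unification of Unordered Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the $k$-swap Bound}
{\mbox{}}{}{}{}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Constraint and logic programming}
\keywords{Anti-unification, Logic programming, Local search, Time complexity}

\begin{document}

\maketitle

\begin{abstract}
Finding a largest common generalization of two sets of atoms under injective variable renamings is NP-hard. A tractable substitute is a $k$-swap stable generalization, one that cannot be enlarged by giving up at most $k$ of its matched pairs of atoms. Yernaux and Vanhoof showed that, for fixed $k$, their algorithm finds one in $\mathcal{O}((\alpha M)^{k+1})$ steps, where $\alpha$ is the size of the smaller set and $M$ is the number of matchable pairs. We give a short, self-contained proof of this theorem, in which one injection replaces the binomial estimates and power sums. The proof yields the stronger bound $\mathcal{O}(\alpha M^{k+1})$, a compatibility test counting as one step. It applies to the original algorithm, after a necessary correction to one test in the published pseudocode.
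\end{abstract}

\section{Motivation and Objectives}

To anti-unify two expressions is to find a third that records what they have in common. The operation goes back to Plotkin~\cite{plotkin} and Reynolds~\cite{reynolds}, and its uses in inductive inference and program analysis are surveyed in~\cite{survey}. In constraint logic programming the expressions are \emph{goals}, that is, unordered sets of atoms, and one often wants to preserve the way their atoms share variables. For instance, $\{p(X),q(X)\}$ and $\{p(U),q(V)\}$ have a $p$-atom in common, and also a $q$-atom, but no injective renaming matches both at once. Such conflicts make it NP-hard to match as many atoms as possible~\cite{yv19}.

Yernaux and Vanhoof~\cite{yv19} therefore proposed to settle for a \emph{$k$-swap stable} generalization. They gave an algorithm, proved that its output is stable, and asserted a running time of $\mathcal{O}(M^{ck})$ for an unspecified constant $c$. Here $M$ is the number of matchable pairs of atoms. Their later study of unordered goals culminates in the theorem that, for fixed $k$, the algorithm computes a $k$-swap stable generalization in $\mathcal{O}((\alpha M)^{k+1})$ steps, $\alpha$ being the size of the smaller goal~\cite[Section~5]{yv22}. That theorem is our subject; the other results of~\cite{yv22} are independent of it. Its proof, the only one we know of, estimates separately the number of sets that can be removed and the number that can be added. It sums their product over the size of the swap, sums again over the size of the current solution, and estimates the resulting power sums. For stability it refers to~\cite{yv19}.

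We avoid this calculation by counting removals and additions together. Whatever conflicts with the added pairs has to be removed, so that part of the removal need not be recorded. What remains of an unfinished swap is one set of fewer than $k$ pairs, and it suffices to count such sets.

The ingredients have a history in local search. Treating partial matchings as sets of pairwise compatible pairs is the association graph method~\cite{barrow}. Adding a few elements and deleting those that conflict with them is the classical move for packing and independent set problems~\cite{hurkens,halldorsson}. Closest in spirit is Haraguchi's work on independent dominating sets~\cite{haraguchi}, which speeds up 2-swaps and 3-swaps by deriving the dropped set from the added one, and which exploits the failure of smaller swaps. Those works use these ideas to design a search. We use them to analyse an existing search that does enumerate the removed sets. No result of these works, or of~\cite{yv19,yv22}, is assumed.

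Section~\ref{sec:prelim} fixes the definitions and the cost model. Section~\ref{sec:main} recalls the algorithm, corrects one test in its pseudocode, and proves the theorem with the improved bound $\mathcal{O}(\alpha M^{k+1})$. The Appendices contain the proofs of two complements that the theorem does not depend on: the cost of the steps on a random access machine, and a one-rule algorithm with the same bound (Section~\ref{sec:rule}).

\section{Preliminaries}\label{sec:prelim}

A \emph{goal} is a finite set of first-order atoms, and $\vars(e)$ is the set of variables of an expression $e$. We write $G\preceq^\iota G'$ if $G\rho\subseteq G'$ for some injective renaming of variables $\rho$. Fix goals $G_1$ and $G_2$ with no variable in common. A \emph{common generalization} is a goal $G$ with $G\preceq^\iota G_1$ and $G\preceq^\iota G_2$.

A \emph{candidate} is a pair $a=(A,A')\in G_1\times G_2$ of variants, meaning that $A\rho_a=A'$ for a (necessarily unique) bijection $\rho_a:\vars(A)\to\vars(A')$. Let $\Gamma=\gen(G_1,G_2)$ be the set of candidates, and put\footnote{The statement in~\cite{yv22} introduces $\alpha$ and $M$ as being at most these values. Its proof takes $\alpha=\min(|G_1|,|G_2|)$ and uses $M$ to bound the number of candidates scanned by the main loop.}
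\[
M=|\Gamma|,\qquad \alpha=\min(|G_1|,|G_2|).
\]
We assume $M\ge1$, as there is nothing to compute otherwise.

\begin{definition}
A set $\pi\subseteq\Gamma$ is a \emph{pairing} if $\bigcup_{a\in\pi}\rho_a$ is an injective function. Two candidates \emph{conflict} if together they do not form a pairing.
\end{definition}

A pairing $\pi$ matches atoms one to one, so $|\pi|\le\alpha$, and the set $\dom(\pi)$ of its first components is a common generalization. When a relation is not an injective function, two of its elements already witness this. Hence \emph{a set of candidates is a pairing exactly when no two of its members conflict}. For a pairing $\pi$ and a set $T\subseteq\Gamma\setminus\pi$ we write
\[
N(T)=\{b\in\pi \mid b\text{ conflicts with some member of }T\}.
\]

\begin{definition}\label{def:stable}
A pairing $\pi$, and with it the generalization $\dom(\pi)$, is \emph{$k$-swap stable} if there is no pairing $\hat\pi$ with $|\hat\pi|>|\pi|$ and $|\pi\setminus\hat\pi|\le k$.
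\end{definition}

The original formulation~\cite[Definitions~5 and~6]{yv19} goes through an intermediate pairing $\pi'\subsetneq\hat\pi$ with $|\pi'|=|\pi|$ and $|\pi\setminus\pi'|\le k$. The two are equivalent, since $\pi'$ can be obtained from $\hat\pi$ by deleting members of $\hat\pi\setminus\pi$.

\begin{example}
Let $G_1=\{p(X,Y),q(X),r(Y)\}$ and $G_2=\{p(U,V),q(V),r(U)\}$. The pairing $\pi=\{(p(X,Y),p(U,V))\}$ is $0$-swap stable, because its member conflicts with both other candidates. Those two form a pairing $T$ with $|N(T)|=1<|T|$, so $\pi$ is not $1$-swap stable.
\end{example}

As in~\cite{yv22}, the integer $k\ge0$ is fixed, hidden constants may depend on it, and $\Gamma$ is taken as given. The analysis there counts iterations of the search. We charge one \emph{step} for each compatibility test (can this candidate be added to this pairing?), each stack or queue operation, and each operation on sets of size bounded in terms of $k$.

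\section{The $k$-swap Stability Bound}\label{sec:main}

Algorithms~\ref{alg:main} and~\ref{alg:select} are Algorithms~2 and~3 of~\cite{yv22} in our notation. Each round looks for a candidate $a$ that fits into $\pi$ once a set $R$ of at most $k$ members has been replaced by an equally large set $C$. The possible extensions of a partial replacement $C$ are
\[
\ext(R,C)=\bigl\{c\in\Gamma\setminus(\pi\cup C\cup\{a\}) \bigm| (\pi\setminus R)\cup C\cup\{a,c\}\text{ is a pairing}\bigr\}.
\]

\begin{algorithm}[hbtp]
\caption{The $k$-swap algorithm of Yernaux and Vanhoof}
\label{alg:main}
\begin{algorithmic}
\State $\pi\gets\emptyset$
\Repeat
  \ForAll{$a\in\Gamma\setminus\pi$}
    \If{$\Sel(\pi,a)$ returns a pair $(R,C)$}
      \State $\pi\gets(\pi\setminus R)\cup C\cup\{a\}$ and leave the \textbf{for} loop
    \EndIf
  \EndFor
\Until{$\pi$ did not change in this round}
\State \textbf{return} $\dom(\pi)$
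\end{algorithmic}
\end{algorithm}

\begin{algorithm}[hbtp]
\caption{Its subroutine $\Sel(\pi,a)$}
\label{alg:select}
\begin{algorithmic}
\State $R\gets N(\{a\})$, \ $C\gets\emptyset$, \ $GS\gets$ empty stack, \ $BS\gets$ empty queue
\While{$|C|<|R|\le k$}
  \While{$|C|<|R|$ and ($\ext(R,C)\ne\emptyset$ or $GS$ is not empty)}
    \State push $C\cup\{c\}$ on $GS$ for each $c\in\ext(R,C)$
    \State $C\gets \mathit{pop}(GS)$
  \EndWhile
  \If{$|C|<|R|$}
    \State append $R\cup\{r\}$ to $BS$ for each $r\in\pi\setminus R$
    \State \textbf{if} $BS$ is empty \textbf{then return} $\bot$
    \State $R\gets\mathit{dequeue}(BS)$, \ $C\gets\emptyset$
  \EndIf
\EndWhile
\State \textbf{if} $|C|=|R|$ \textbf{then return} $(R,C)$ \textbf{else return} $\bot$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Our $R$ and $C$ are the $\pi_s$ and $\pi_c$ of~\cite{yv22}, whose pool $S$ of unused candidates is absorbed into $\ext$. We have made one correction. The printed subroutine leaves $a$ out of its compatibility test, although condition~(4) of the calling algorithm requires compatibility with $a$. The correction is necessary: without it, for $G_1=\{p(X)\}$, $G_2=\{p(U),p(V),p(W)\}$ and $k=1$, the swap returned in the second round would match $p(X)$ with two atoms.
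\end{remark}

Fix a call $\Sel(\pi,a)$. A \emph{state} is a pair $(R,C)$, with $C\subseteq\Gamma\setminus(\pi\cup\{a\})$, such that
\[
C\cup\{a\}\text{ is a pairing},\qquad N(C\cup\{a\})\subseteq R\subseteq\pi,\qquad |C|\le|R|\le k.
\]
The first two conditions say that $(\pi\setminus R)\cup C\cup\{a\}$ is a pairing. The state is \emph{closed} if $|C|=|R|$, and \emph{open} otherwise.

The call \emph{runs through the states in order of nondecreasing $|R|$ and returns the first closed one}, or $\bot$ if there is none. Indeed, the queue generates the supersets $R$ of $N(\{a\})$ in $\pi$ by size, up to size $k$. For each $R$, the stack generates the sets $C$ for which $(R,C)$ is a state, and misses none because these sets are closed under taking subsets. A state is visited at most once for each order in which the members of $R$ and of $C$ can be inserted, so at most $(k!)^2$ times. A visit scans $\Gamma$, and possibly $\pi$, in $\mathcal{O}(M)$ steps.

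The following observation gives both stability and the running time.

\begin{lemma}\label{lem:key}
Let $T\subseteq\Gamma\setminus\pi$ be a pairing with $|N(T)|<|T|$ and $|N(T)|\le k$, and let $a\in T$. Then $\Sel(\pi,a)$ does not return $\bot$, and it visits only states with $|R|\le|N(T)|$.
\end{lemma}
\begin{proof}
The set $N(T)$, together with any $|N(T)|$ members of $T\setminus\{a\}$, is a closed state. The call stops there at the latest.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $k\ge0$, Algorithms~\ref{alg:main} and~\ref{alg:select} compute a $k$-swap stable common generalization of $G_1$ and $G_2$ in $\mathcal{O}(\alpha M^{k+1})$ steps, and in particular in $\mathcal{O}((\alpha M)^{k+1})$ steps.
\end{theorem}
\begin{proof}
Every round but the last turns $\pi$ into a larger pairing. So there are at most $\alpha+1$ rounds, each making at most $M$ calls.

\emph{Stability.} Suppose that the final $\pi$ admits a pairing $\hat\pi$ as in Definition~\ref{def:stable}. Then $T=\hat\pi\setminus\pi$ has $N(T)\subseteq\pi\setminus\hat\pi$, so Lemma~\ref{lem:key} applies to it. Some call of the last round would have succeeded, a contradiction.

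\emph{Time.} We show that a call takes $\mathcal{O}(M^k)$ steps. For $k=0$ it amounts to one compatibility test, so let $k\ge1$. Consider a visited open state $(R,C)$ and put $T=C\cup\{a\}$. We have $|N(T)|>|C|$, since otherwise Lemma~\ref{lem:key} would give $|R|\le|N(T)|\le|C|$. Therefore
\[
D=C\cup\bigl(R\setminus N(T)\bigr)
\]
has fewer than $|R|\le k$ members. The set $D$ determines the state, because
\[
C=D\setminus\pi\qquad\text{and}\qquad R=(D\cap\pi)\cup N(C\cup\{a\}).
\]
As $\Gamma$ has $\mathcal{O}(M^{k-1})$ subsets with fewer than $k$ members, the call makes $\mathcal{O}(M^{k-1})$ visits to open states, and at most one to a closed state. Each visit, like the initialization, takes $\mathcal{O}(M)$ steps.
\end{proof}

A reader who wants only the original bound can dispense even with $D$. An open state consists of at most $k$ members of $\pi$ and at most $k-1$ other candidates, so a call takes $\mathcal{O}(\alpha^kM^k)$ steps, and there are $\mathcal{O}(\alpha M)$ calls. This is the separate count of~\cite{yv22} with its sums removed. The injection shows that its factor $\alpha^k$ is never incurred.

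Charging one step for a compatibility test conceals no dependence on the size of $\pi$.

\begin{proposition}\label{prop:ram}
Let $k$ be fixed and let every atom have at most $\ell$ symbol occurrences, the symbols being numbered consecutively. On a random access machine, Algorithms~\ref{alg:main} and~\ref{alg:select} can be run in time $\mathcal{O}(\ell\alpha M^{k+1})$, after $\mathcal{O}(\ell\,|G_1|\,|G_2|)$ preprocessing to list $\Gamma$.
\end{proposition}

\section{Swapping Without a Stack or a Queue}\label{sec:rule}

The proof suggests that removed sets need not be searched for at all. If one is free to change the algorithm, the classical local improvement rule~\cite{hurkens,halldorsson} is enough.

\begin{proposition}\label{prop:rule}
Fix $k\ge0$ and start from $\pi=\emptyset$. As long as some pairing $T\subseteq\Gamma\setminus\pi$ satisfies $|N(T)|<|T|\le k+1$, replace $\pi$ by $(\pi\setminus N(T))\cup T$. This yields a $k$-swap stable pairing and can be done in $\mathcal{O}(\alpha M^{k+1})$ steps.
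\end{proposition}

In the notation of~\cite{yv19,yv22} the update is the enforcement $\pi\triangleleft T$, applied to up to $k+1$ candidates at a time.

\section{Conclusions and Future Work}

Because the $k$-swap algorithm tries small removals first, each unfinished swap that a call considers is described by fewer than $k$ candidates. This proves the bound of Yernaux and Vanhoof for every fixed $k$, and improves it by a factor $\alpha^k$.

Of the structure of goals, the proof of Theorem~\ref{thm:main} uses only that conflicts are pairwise and that pairings have at most $\alpha$ members. Conflicts between atoms have more structure than this, since they come from shared variables. We leave open whether that can be used to lower the exponent $k+1$.

\appendix

\section{Proof of Proposition~\ref{prop:ram}}
\begin{proof}
Whether two atoms are variants, and whether two candidates conflict, can be decided in time $\mathcal{O}(\ell)$. Traverse corresponding atoms in parallel, record the renaming and its inverse in two arrays indexed by variables, and afterwards erase the entries written. This gives the preprocessing bound.

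Store $\pi$ as a list, with a membership bit for each candidate. Following~\cite{arw}, keep for each $c\in\Gamma$ the number $d(c)$ of members of $\pi$ that conflict with $c$. A round inserts or deletes at most $2k+1$ members, so updating these data takes time $\mathcal{O}(\ell M)$ per round.

In a state $(R,C)$, a candidate $c\notin\pi\cup C\cup\{a\}$ belongs to $\ext(R,C)$ if and only if it conflicts with exactly $d(c)$ members of $R$ and with no member of $C\cup\{a\}$. This takes at most $2k+1$ conflict tests. For $k\ge1$, the initialization of a call takes $|\pi|\le M$ conflict tests. For $k=0$, a call only has to check whether $d(a)=0$. Every stack or queue entry has at most $k+1$ members. Thus each step counted in Theorem~\ref{thm:main} takes time $\mathcal{O}(\ell)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rule}}
\begin{proof}
An update yields a larger set without conflicts, so there are at most $\alpha+1$ searches for $T$. If $\hat\pi$ is as in Definition~\ref{def:stable}, any set $T$ of $|\pi\setminus\hat\pi|+1$ members of $\hat\pi\setminus\pi$ has $N(T)\subseteq\pi\setminus\hat\pi$ and allows an update. Hence the final pairing is $k$-swap stable.

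For $k=0$ a search takes at most $M$ compatibility tests. For $k\ge1$, first list $N(\{c\})$ for all $c\in\Gamma\setminus\pi$ in $\mathcal{O}(M^2)$ steps, and discard each $c$ with $|N(\{c\})|>k$. Each of the $\mathcal{O}(M^{k+1})$ sets $T$ of at most $k+1$ remaining candidates is then checked in $\mathcal{O}(1)$ steps, by testing its members pairwise and merging their lists.
\end{proof}

\end{document}
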